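\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\af}{\mathit{AF}}
\newcommand{\straf}{\mathit{StrAF}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\DeclareMathOperator{\coval}{coval}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\core}{core}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Skeptical and Grounded Reasoning in Strength-based Argumentation: Tight Complexity and Tractable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

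\begin{document}
\maketitle

\begin{abstract}
Strength-based Argumentation Frameworks (StrAFs) let several arguments pool their strengths to defeat a common target. Their semantics come in a weak and a strong variant. Bacquey, Mailly, Moraitis and Rossit studied the complexity of the admissibility-based semantics, and left open both the exact cost of skeptical reasoning under complete semantics and the study of grounded semantics. In this paper we settle the complexity of both, for every polynomial-time aggregation operator that is the identity on single strengths and does not decrease when a strength is added. Skeptical acceptability under complete semantics is $\PT$-complete in the weak variant and $\coNP$-complete in the strong one. With grounded extensions defined as the minimal complete ones, weak grounded reasoning is $\PT$-complete, whereas the strong variant has $\coNP$-complete verification and $\Sigma_2^P$-complete credulous acceptability. These lower bounds need only two strength values and a single attack on a stronger argument. We then classify verification, credulous and skeptical acceptability for the admissible, complete, grounded and preferred semantics on acyclic, even-cycle-free, odd-cycle-free, bipartite and loop-free symmetric graphs. Finally, when strengths are written in binary and aggregated by the sum, each $\NP$-hard or $\coNP$-hard problem of the general classification keeps its complexity on graphs of constant treewidth.
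\end{abstract}

\section{Introduction}
Abstract argumentation \cite{Dung95} represents a debate as a directed graph and selects the sets of arguments that can be accepted together. Strength-based Argumentation Frameworks (StrAFs) \cite{RossitMDM21} add a numerical strength to each argument. A group of attackers, called an accrual, defeats its target when their aggregated strength reaches the strength of the target. An attack may therefore fail, and one has to decide whether its two ends can then be accepted together. The weak semantics of StrAFs allow this, and the strong semantics forbid it.

In \cite{BacqueyMMR22}, Bacquey, Mailly, Moraitis and Rossit developed the admissible, complete and preferred semantics in both variants. Their complexity table \cite[Proposition~10]{BacqueyMMR22} does not separate the variants, and it agrees with the table for Dung's frameworks except in one entry: skeptical acceptability under complete semantics is only shown to be in $\coNP$. They list this entry and the grounded semantics as open directions, and we know of no later work on either. In this paper we show that the two variants differ in complexity (unless $\PT=\NP$), and we strengthen their table in three ways. The first two hold for every aggregation operator with the three properties stated in Section~\ref{sec:background}.
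\begin{itemize}
\item We close the open entry and add the grounded semantics, defined by minimal complete extensions (Table~\ref{tab:general}). The weak variant behaves as in Dung's setting. In the strong variant, one attack on a stronger argument makes skeptical complete reasoning $\coNP$-complete and credulous grounded reasoning $\Sigma_2^P$-complete. Both are polynomial in Dung's setting.
\item We determine the whole table on five standard classes of graphs (Table~\ref{tab:classes}), with lower bounds that use any two prescribed strengths. Strong reasoning is intractable even on acyclic graphs. On bipartite graphs, every problem of \cite{BacqueyMMR22} is polynomial, yet credulous strong grounded reasoning remains $\Sigma_2^P$-complete.
\item For the sum of strengths written in binary, all the $\NP$-, $\coNP$-, $\Sigma_2^P$- and $\Pi_2^P$-hardness results of Table~\ref{tab:general}, including those of \cite{BacqueyMMR22}, hold on graphs of constant treewidth.
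\end{itemize}

The closest other work concerns frameworks with collective attacks (SETAFs) \cite{NielsenP06}. Under weak semantics, a StrAF describes a SETAF that may be exponentially larger. Our results on the weak variant parallel those known for SETAFs \cite{NielsenP06,DvorakKW21}, but the algorithms must avoid building this SETAF. Hardness at constant treewidth of the primal graph is also known for SETAFs \cite{DvorakKW22}. There the collective attacks can be chosen freely, whereas here they are determined by the graph and one number per argument. Finally, intractable skeptical complete reasoning has been observed in a different formalism, bipolar argumentation \cite{UlbrichtPRT23}. We credit the classical proof techniques where we use them.

\section{Background Notions}\label{sec:background}
An argumentation framework (AF) is a finite directed graph $\langle\A,\R\rangle$ of arguments and attacks \cite{Dung95}. A StrAF is a triple $\straf=\langle\A,\R,\s\rangle$, where $\s:\A\to\mathbb{N}$ gives the strengths, written in binary. The set of attackers of $a$ is $\Gamma^-(a)$. Borrowing a term from preference-based argumentation \cite{AmgoudV14}, we call an attack $(a,b)$ \emph{critical} if $\s(a)<\s(b)$.

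Throughout the paper, $\oplus$ is a fixed aggregation operator on non-empty finite multisets of strengths, such that:
\begin{description}
\item[(O1)] $\oplus(x)=x$ for a single strength $x$;
\item[(O2)] adding an element to a multiset does not decrease its value;
\item[(O3)] $\oplus$ is computable in polynomial time.
\end{description}
The sum and the maximum are examples. We write $\coval(\kappa)$ for the aggregated strength of a non-empty set $\kappa\subseteq\A$.

\begin{definition}[Defeat and Defense \cite{RossitMDM21}]
An \emph{accrual} attacking $a$ is a non-empty set $\kappa\subseteq\Gamma^-(a)$. It \emph{defeats} $a$ if $\coval(\kappa)\geq\s(a)$. For $E\subseteq\A$, let $D(E)$ be the set of arguments defeated by some accrual included in $E$. The set $E$ \emph{defends} $a$ if every accrual that defeats $a$ meets $D(E)$. Let $F(E)$ be the set of arguments defended by $E$.
\end{definition}

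\begin{definition}[Semantics \cite{RossitMDM21,BacqueyMMR22}]
A set $E\subseteq\A$ is \emph{strongly conflict-free} if no attack has both ends in $E$, and \emph{weakly conflict-free} if $E\cap D(E)=\emptyset$. It \emph{strongly defends} $a$ if $a\in F(E)$ and $E\cup\{a\}$ is strongly conflict-free. The set $E$ is
\begin{itemize}
\item \emph{strongly (resp.\ weakly) admissible} if it is strongly (resp.\ weakly) conflict-free and $E\subseteq F(E)$;
\item a \emph{strong (resp.\ weak) preferred extension} if it is maximal among these sets for inclusion;
\item a \emph{strong (resp.\ weak) complete extension} if it is strongly (resp.\ weakly) admissible and contains every argument that it strongly defends (resp.\ defends).
\end{itemize}
\end{definition}

These families are written $\cf_X$, $\ad_X$, $\pr_X$ and $\co_X$, with $X=S$ for strong and $X=W$ for weak. We have $\pr_X(\straf)\subseteq\co_X(\straf)$ \cite[Propositions~2 and~4]{BacqueyMMR22}, so complete extensions always exist.

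\section{Grounded Semantics for StrAFs}\label{sec:grounded}
The grounded extension of an AF is its only minimal complete extension. We take minimality as the definition.

\begin{definition}[Grounded Semantics]
For $X\in\{S,W\}$, $\gr_X(\straf)$ is the set of $\subseteq$-minimal members of $\co_X(\straf)$. Its members are the strong (resp.\ weak) \emph{grounded extensions}.
\end{definition}

\begin{example}\label{ex:two}
Let $\A=\{u,t\}$, $\R=\{(u,t)\}$, $\s(u)=1$ and $\s(t)=2$. No argument is ever defeated. The only weak grounded extension is $\{u,t\}$, while $\{u\}$ and $\{t\}$ are both strong grounded extensions.
\end{example}

\subsection{Properties of Defeat and Defense}
An argument can be defeated by exponentially many accruals. The first lemma shows that they need not be enumerated. Let $N(E)=\A\setminus D(E)$.

\begin{lemma}\label{lem:basic}
Let $E,E'\subseteq\A$ and $a\in\A$.
\begin{enumerate}
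\item $F=N\circ N$. The maps $D$ and $F$ are monotone and computable in polynomial time.
\item Whether $a\in D(E)$ depends only on $E\cap\Gamma^-(a)$. Whether $a\in F(E)$ depends only on the members of $E$ that attack an attacker of $a$.
\item If $a\in F(E)\cap D(E')$, then $a$ has an attacker in $E'\cap D(E)$.
\item If $a$ is the target of at most one critical attack, then $a\in D(E)$ iff $E$ contains an attacker of $a$ that is at least as strong as $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (O2), $a\in D(E)$ iff $E\cap\Gamma^-(a)$ is non-empty and $\coval(E\cap\Gamma^-(a))\geq\s(a)$. By definition, $a\in F(E)$ iff no accrual included in $N(E)$ defeats $a$, that is, iff $a\in N(N(E))$. Together with (O3), this gives items 1 and 2. For item 3, some accrual included in $E'$ defeats $a$, and it must meet $D(E)$. For item 4, an attacker at least as strong as $a$ defeats it by (O1). If $E$ contains no such attacker, then $E\cap\Gamma^-(a)$ is empty or consists of one weaker argument, so $a\notin D(E)$ by (O1).
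\end{proof}

Item 4 will make most of our reductions independent of $\oplus$.

Call $E$ \emph{self-defending} if $E\subseteq F(E)$. As $F$ is monotone, a union of self-defending sets is self-defending. So every $B\subseteq\A$ has a greatest self-defending subset, written $\core(B)$. It is obtained in polynomial time by iterating $E\mapsto E\cap F(E)$ from $B$, since no step removes a member of a self-defending subset of $B$.

\begin{lemma}\label{lem:cf}
If $E$ is self-defending and $E\cap D(E)$ is strongly conflict-free, then $E$ is weakly admissible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(3), every member of $E\cap D(E)$ has an attacker in $E\cap D(E)$. So this set is empty.
\end{proof}

\subsection{Properties of the Weak Semantics}
Dung's fixed-point argument \cite{Dung95} applies to the weak variant.

\begin{proposition}\label{prop:weak}
If $E$ is weakly admissible, then so is $F(E)$. The least fixed point of $F$ is included in every weak complete extension, is the only weak grounded extension, and is computable in polynomial time.
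\end{proposition}

\begin{proof}
Weak admissibility means $E\subseteq N(E)$ and $E\subseteq F(E)$. Applying $F$ gives $F(E)\subseteq F(N(E))=N(F(E))$ and $F(E)\subseteq F(F(E))$, which is the first claim. So $\emptyset\subseteq F(\emptyset)\subseteq F^2(\emptyset)\subseteq\cdots$ is a chain of weakly admissible sets. Within $|\A|$ steps it reaches the least fixed point of $F$, which is therefore a weak complete extension. Every weak complete extension is a fixed point of $F$, and hence includes it.
\end{proof}

\begin{proposition}[Coincidence and Dung Compatibility]\label{prop:coincide}
Suppose that $(b,a)\in\R$ for every critical attack $(a,b)$. Then $\sigma_S(\straf)=\sigma_W(\straf)$ for $\sigma\in\{\cf,\ad,\co,\gr,\pr\}$. If all strengths are equal, these are Dung's semantics of $\langle\A,\R\rangle$.
\end{proposition}

\begin{proof}
For each attack, one of its ends defeats the other on its own. So $\cf_S=\cf_W$, and the admissible sets and preferred extensions coincide. If $E$ is admissible and $a\in F(E)$, then $E\cup\{a\}\subseteq F(E)$ is conflict-free by Proposition~\ref{prop:weak}, so $E$ strongly defends $a$. Hence the complete extensions coincide, and so do the grounded ones. If all strengths are equal, then $D(E)$ is the set of arguments attacked by $E$, by Lemma~\ref{lem:basic}(4), and the weak definitions become Dung's.
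\end{proof}

\subsection{Properties of the Strong Semantics}
Although there may be several strong grounded extensions, finding one is easy.

\begin{proposition}
A strong grounded extension can be computed in polynomial time.
\end{proposition}

\begin{proof}
Start from $\emptyset$, and add one new strongly defended argument at a time for as long as possible. The set remains strongly admissible, so the result $E=\{a_1,\dots,a_k\}$, listed in order of insertion, is a strong complete extension. Let $E'\subsetneq E$, and let $a_i$ be the first argument missing from $E'$. Then $E'$ defends $a_i$, and $E'\cup\{a_i\}\subseteq E$ is strongly conflict-free. So $E'$ is not a strong complete extension.
\end{proof}

The next lemma generalizes Example~\ref{ex:two}. One critical attack is enough to make the grounded semantics minimize among the complete extensions that contain a prescribed argument.

\begin{lemma}[One Critical Attack]\label{lem:pendant}
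Let $t$ be an argument of $\straf$ that is the target of no critical attack. Obtain $\straf^t$ by adding a new argument $u$ with $\s(u)<\s(t)$, and the attack $(u,t)$. Let $\mathcal{E}=\{E\in\co_S(\straf)\mid t\in E\}$.
\begin{enumerate}
\item The strong complete extensions of $\straf^t$ that omit $u$ are exactly the members of $\mathcal{E}$.
\item If $F(\emptyset)=\emptyset$ in $\straf$, then $\gr_S(\straf^t)$ consists of $\{u\}$ and the minimal members of $\mathcal{E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D'$ and $F'$ be the maps of $\straf^t$. Since $u$ is unattacked, Lemma~\ref{lem:basic}(4) applied to $t$ gives $D'(E)=D(E\setminus\{u\})$. Hence $F'(E)=F(E\setminus\{u\})\cup\{u\}$.

Every set defends $u$, and $u$ is in conflict only with $t$. So a strong complete extension that omits $u$ contains $t$. A set $E\subseteq\A$ with $t\in E$ does not strongly defend $u$, and the other conditions for strong completeness of $E$ are the same in both frameworks. This proves item 1.

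If $F(\emptyset)=\emptyset$, then $\{u\}$ is a strong complete extension of $\straf^t$ and $\emptyset$ is not. So $\{u\}$ is the only grounded extension containing $u$, and item 2 follows from item 1.
\end{proof}

\section{Complexity and Algorithms}\label{sec:complexity}
We use the decision problems of \cite{BacqueyMMR22}, now for $\sigma\in\{\ad,\co,\gr,\pr\}$ and $X\in\{S,W\}$. Given a StrAF,
\begin{itemize}
\item $\sigma$-$X$-Ver asks whether a given set belongs to $\sigma_X(\straf)$;
\item $\sigma$-$X$-Cred asks whether a given argument belongs to some member of $\sigma_X(\straf)$;
\item $\sigma$-$X$-Skep asks whether it belongs to all of them.
\end{itemize}
Credulous acceptability is the same problem for $\ad_X$, $\co_X$ and $\pr_X$, because each admissible set is included in a preferred extension. Skeptical acceptability is the same problem for $\co_X$ and $\gr_X$, because each complete extension includes a minimal one. $\PT$-hardness refers to logarithmic-space reductions.

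In Sections~\ref{sec:general} and~\ref{sec:classes}, $\ell<h$ are two arbitrary fixed strengths. A CNF formula has at least one clause and no empty clause. We identify an assignment with its set of true literals.

\subsection{Complexity Analysis}\label{sec:general}
We begin with the strong grounded semantics. The reduction uses the saturation technique of Eiter and Gottlob \cite{EiterG95}.

\begin{proposition}[Verification and Credulous Acceptability]\label{prop:gr}
$\gr$-$S$-Ver is $\coNP$-complete and $\gr$-$S$-Cred is $\Sigma_2^P$-complete. Hardness holds for bipartite StrAFs with strengths in $\{\ell,h\}$ and exactly one critical attack.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}, strong completeness can be checked in polynomial time. A set is not grounded iff it is not complete or has a complete proper subset. So $\gr$-$S$-Ver is in $\coNP$, and $\gr$-$S$-Cred is in $\Sigma_2^P$.

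Let $\varphi$ be a CNF formula over disjoint sets of variables $Y$ and $Z\neq\emptyset$. It is $\Sigma_2^P$-complete to decide whether some assignment of $Y$ extends to no model of $\varphi$. For $Y=\emptyset$, this problem is $\coNP$-complete.

\emph{Construction.} The arguments are of two kinds, \emph{nodes} and \emph{gates}. The nodes are the literals over $Y\cup Z$, an argument $d_z$ for each $z\in Z$, and three arguments $w,m,t$. Each node $a$ has a \emph{rule} $f_a$. This is a CNF formula without negation whose atoms are nodes, where $v$ and $\bar v$ count as unrelated atoms:
\begin{align*}
f_\lambda&=\lambda\quad\text{for a literal $\lambda$ over $Y$}, &
f_\lambda&=\lambda\vee w\quad\text{for a literal $\lambda$ over $Z$},\\
f_{d_z}&=z\wedge\bar z, &
f_w&=\textstyle\bigvee_{z\in Z}d_z,\\
f_m&=\varphi, &
f_t&=(m\vee w)\wedge\textstyle\bigwedge_{v\in Y\cup Z}(v\vee\bar v).
\end{align*}
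For each node $a$ and each clause $C$ of $f_a$, a new gate attacks $a$ and is attacked by the nodes in $C$. All strengths are $h$. Call this framework $\straf$. The reduction outputs $\straf^t$, with $\s(u)=\ell$. It is bipartite and has one critical attack.

\emph{From extensions to rules.} Every argument of $\straf$ is attacked, so $F(\emptyset)=\emptyset$. A set $E$ defends a node $a$ iff it defeats all the gates attacking $a$, that is, iff $E$ satisfies $f_a$. Call a set $E$ of nodes a \emph{solution} if it consists exactly of the nodes whose rules it satisfies. We claim:
\begin{quote}
$(\ast)$ Every solution is a strong complete extension of $\straf$, and the nodes in any strong complete extension of $\straf$ form a solution.
\end{quote}
Indeed, by Proposition~\ref{prop:coincide}, these extensions are the conflict-free fixed points of $F$. This gives the second half. For the first half, a set of nodes is conflict-free. By Lemma~\ref{lem:basic}(2) it defends the same gates as $\emptyset$, namely none.

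By $(\ast)$ and Lemma~\ref{lem:pendant}, the strong grounded extensions of $\straf^t$ are $\{u\}$ and the sets that are minimal among the solutions containing $t$.

\emph{The solutions.} For a set $\alpha$ of literals, obtain $\hat\alpha$ by considering in turn the nodes $d_z$, $w$, $m$ and $t$, and adding each one whose rule is satisfied. Then $\hat\alpha\subseteq\hat\beta$ iff $\alpha\subseteq\beta$. Every solution has the form $\hat\alpha$. Moreover, $\hat\alpha$ is a solution iff $w\notin\hat\alpha$ or $\alpha$ contains all literals over $Z$. Hence $\hat\alpha$ is a solution containing $t$ iff $\alpha$ contains at least one literal of each variable and one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha$ contains all literals over $Z$ (and then $w\in\hat\alpha$);
\item[(b)] $\alpha$ contains exactly one literal of each $z\in Z$, and $m\in\hat\alpha$ (and then $w\notin\hat\alpha$).
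\end{enumerate}
For an assignment $\xi$ of $Y$, let $E_\xi$ be the solution of type (a) whose literals over $Y$ are those of $\xi$. Every solution of type (a) includes some $E_\xi$. So only the sets $E_\xi$ can be grounded extensions containing $w$.

If a solution $\hat\alpha\subsetneq E_\xi$ contains $t$, then its literals over $Y$ are those of $\xi$, so it has type (b). Thus $\alpha$ is an assignment extending $\xi$, and it is a model of $\varphi$ because $m\in\hat\alpha$. Conversely, each model extending $\xi$ gives such a solution. Therefore $E_\xi\in\gr_S(\straf^t)$ iff $\xi$ extends to no model of $\varphi$. Asking whether $w$ is credulously accepted gives $\Sigma_2^P$-hardness. Taking $Y=\emptyset$ and asking whether $E_\emptyset$ is grounded gives $\coNP$-hardness.
\end{proof}

For a CNF formula $\varphi$, let $\af_\varphi$ be the standard AF going back to Dimopoulos and Torres \cite{DimopoulosT96}. Its arguments are the literals, the clauses and an argument $t$. Complementary literals attack each other, each literal attacks the clauses containing it, and each clause attacks $t$. An admissible set containing $t$ includes a consistent set of literals that meets every clause, and $\alpha\cup\{t\}$ is admissible for every model $\alpha$. So $t$ belongs to an admissible set iff $\varphi$ is satisfiable.

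\begin{proposition}[Skeptical Acceptability]\label{prop:skep}
For $\sigma\in\{\co,\gr\}$, $\sigma$-$W$-Skep is $\PT$-complete and $\sigma$-$S$-Skep is $\coNP$-complete. The latter holds for StrAFs with strengths in $\{\ell,h\}$ and exactly one critical attack.
\end{proposition}

\begin{proof}
The weak problem is in $\PT$ by Proposition~\ref{prop:weak}. It is $\PT$-hard by Proposition~\ref{prop:coincide}, since membership in the grounded extension of an AF is $\PT$-hard \cite{DvorakW11}.

The strong problem is in $\coNP$, since one can guess and check a complete extension that omits the argument. For hardness, give all arguments of $\af_\varphi$ strength $h$, and apply Lemma~\ref{lem:pendant} to $t$ with $\s(u)=\ell$. Some strong complete extension omits $u$ iff some complete extension of $\af_\varphi$ contains $t$, that is, iff $\varphi$ is satisfiable.
\end{proof}

The restrictions in these two propositions are optimal unless $\PT=\NP$. With no critical attack, and in particular with a single strength value, the problems are polynomial by Propositions~\ref{prop:weak} and~\ref{prop:coincide}. We can now state the general classification.

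\begin{proposition}\label{prop:general}
For every operator satisfying (O1)--(O3), the complexity of reasoning is given by Table~\ref{tab:general}. The table is unchanged if strengths are restricted to $\{\ell,h\}$.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & Ver & Cred & Skep\\ \hline
$\ad_W,\ad_S$ & in $\PT$ & $\NP$-c & Trivial\\
$\co_W$ & in $\PT$ & $\NP$-c & $\PT$-c$^\dagger$\\
$\co_S$ & in $\PT$ & $\NP$-c & $\coNP$-c$^\dagger$\\
$\gr_W$ & $\PT$-c$^\dagger$ & $\PT$-c$^\dagger$ & $\PT$-c$^\dagger$\\
$\gr_S$ & $\coNP$-c$^\dagger$ & $\Sigma_2^P$-c$^\dagger$ & $\coNP$-c$^\dagger$\\
$\pr_W,\pr_S$ & $\coNP$-c & $\NP$-c & $\Pi_2^P$-c
\end{tabular}
\caption{Complexity on arbitrary StrAFs, where ``-c'' stands for ``-complete''. Entries marked $\dagger$ are new, and the others are from \cite{BacqueyMMR22}.\label{tab:general}}
\end{table}

\begin{proof}
The row $\gr_W$ follows from Propositions~\ref{prop:weak} and~\ref{prop:coincide}, since the three grounded problems are $\PT$-hard for AFs \cite{DvorakW11}. The other marked entries are Propositions~\ref{prop:gr} and~\ref{prop:skep}.

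The unmarked entries are obtained as in \cite{BacqueyMMR22}. The empty set is admissible, and Lemma~\ref{lem:basic} gives polynomial verification for $\ad_X$ and $\co_X$. The other upper bounds follow by guessing an admissible set containing the argument, a larger admissible set, or a preferred extension omitting the argument. The lower bounds hold for AFs \cite{DimopoulosT96,DunneB02,DvorakD18}, and transfer by Proposition~\ref{prop:coincide}.
\end{proof}

\subsection{Algorithms and Lower Bounds for Restricted Graphs}\label{sec:classes}
We turn to the graph classes that are known to simplify reasoning with AFs \cite{CosteDM05,Dunne07,DvorakD18}. Cycles are directed and simple. A self-attack is an odd cycle, and a mutual attack is an even cycle. A StrAF is \emph{bipartite} if $\A$ can be partitioned into two strongly conflict-free sets. It is \emph{symmetric} if $\R$ is symmetric and has no self-attack.

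\paragraph{Acyclic and Even-cycle-free Graphs}
An AF without even cycles has only one complete extension. For StrAFs, this survives in the weak variant only.

\begin{proposition}\label{prop:even}
If $\straf$ has no even cycle, then $\co_X(\straf)=\gr_X(\straf)=\pr_X(\straf)$ for $X\in\{S,W\}$. However, for $\sigma\in\{\co,\gr,\pr\}$, $\sigma$-$S$-Cred is $\NP$-hard and $\sigma$-$S$-Skep is $\coNP$-hard on acyclic StrAFs with strengths in $\{\ell,h\}$.
\end{proposition}

\begin{proof}
Suppose that $E\in\co_X(\straf)$ and $E\subsetneq E'\in\ad_X(\straf)$. Let $a\in E'\setminus E$. The set $E\cup\{a\}$ is conflict-free and $E$ is complete, so $a\notin F(E)$. As $a\in F(E')$, some attacker $b$ of $a$ is in $D(E')\setminus D(E)$. In turn, $b$ has an attacker in $E'\setminus E$. Repeating this gives an infinite backward walk that alternates between the disjoint sets $E'$ and $D(E')$. Its first repeated vertex closes an even cycle, a contradiction. So all complete extensions are preferred. They are thus pairwise incomparable, and all of them are grounded.

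For hardness, start from $\af_\varphi$. Delete the attack $(v,\bar v)$ for each variable $v$, and add an argument $t'$ and the attack $(t,t')$. The graph is acyclic. Give strength $h$ to the positive literals and $t'$, and strength $\ell$ to all other arguments. Lemma~\ref{lem:basic}(4) applies to every argument. The literals and $t'$ are never defeated. So they are defended by every set, and no set defends a clause. A set defends $t$ iff it contains a literal of every clause. Hence the strong complete extensions are the sets $\alpha\cup\{t'\}$ for all assignments $\alpha$, and the sets $\alpha\cup\{t\}$ for all models $\alpha$ of $\varphi$. So $t$ is credulously accepted iff $\varphi$ is satisfiable, and $t'$ is skeptically accepted iff it is not.
\end{proof}

\paragraph{Odd-cycle-free Graphs}
In a graph without odd cycles, every closed walk has even length. Each strongly connected component therefore splits into two strongly conflict-free sets, according to the parity of the distance from one of its vertices. We call these sets \emph{sides}.

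\begin{proposition}\label{prop:odd}
On StrAFs without odd cycles, $\pr$-$X$-Ver is in $\PT$, $\pr$-$X$-Cred is $\NP$-complete, and $\pr$-$X$-Skep is $\coNP$-complete, for $X\in\{S,W\}$. Hardness holds with all strengths equal to $h$.
\end{proposition}

\begin{proof}
Let $E\in\ad_X(\straf)$. For each side $L$, compute
\[
B_L=\{a\in L\mid E\cup\{a\}\in\cf_X(\straf)\}\qquad\text{and}\qquad E_L=\core(E\cup B_L)\supseteq E.
\]
We claim that $E$ is preferred iff $E_L=E$ for every side $L$.

First, each $E_L$ is admissible. For $X=S$, this holds because $E\cup B_L$ is strongly conflict-free. For $X=W$, note that $E$ defeats no member of $E\cup B_L$. Since $E\subseteq F(E)$, Lemma~\ref{lem:basic}(3) shows that $E_L$ defeats no member of $E$. So $E_L\cap D(E_L)\subseteq L$, and Lemma~\ref{lem:cf} applies. Thus, if $E$ is preferred, then $E_L=E$ for all $L$.

Conversely, let $E\subsetneq E'\in\ad_X(\straf)$. Among the components meeting $E'\setminus E$, choose one, $C$, that is reachable from none of the others. Let $L$ be a side of $C$ meeting $E'\setminus E$, and put $E''=E\cup(E'\cap L)$. Then $E\subsetneq E''\subseteq E\cup B_L$. Consider attacks $(c,b)$ and $(b,a)$ with $a\in E'\cap L$ and $c\in E'\setminus E$. The choice of $C$ gives $c\in C$, hence $b\in C$, and hence $c\in L$. So $E'$ and $E''$ contain the same attackers of attackers of $a$, and $a\in F(E'')$ by Lemma~\ref{lem:basic}(2). Therefore $E''$ is self-defending, and $E\subsetneq E''\subseteq E_L$.

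This proves the claim, and the upper bounds follow. The lower bounds are the classical ones for AFs. The graph $\af_\varphi$ has no odd cycle, which settles credulous acceptability. Now add an argument $t'$ attacked by $t$. If $\varphi$ is satisfiable, some preferred extension contains $t$ and omits $t'$. Suppose that it is not. Every preferred extension contains an assignment, since an admissible set with no literal of $v$ remains admissible when $v$ is added. The extension then defends a falsified clause, so it contains this clause, and hence $t'$.
\end{proof}

\paragraph{Bipartite Graphs}
For credulous acceptability we follow Dunne's algorithm for bipartite AFs \cite{Dunne07}. Skeptical acceptability needs more, because in the strong variant an argument can be excluded by an attack that defeats nothing.

\begin{proposition}\label{prop:bip}
On bipartite StrAFs, $\sigma$-$X$-Cred and $\sigma$-$X$-Skep are in $\PT$ for $\sigma\in\{\ad,\co,\pr\}$ and $X\in\{S,W\}$.
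\end{proposition}

\begin{proof}
Let $\A_1,\A_2$ be the two parts. Their roles can be exchanged, so for each problem it suffices to treat the arguments of one part. Put
\[
K=\core(\A_1)\qquad\text{and}\qquad B=\{a\in\A_2\mid K\cup\{a\}\in\cf_X(\straf)\}.
\]
By Lemma~\ref{lem:basic}(2), $F(E)\cap\A_i=F(E\cap\A_i)\cap\A_i$ for all $E$. So if $E$ is admissible, both $E\cap\A_1$ and $E\cap\A_2$ are self-defending, and in particular $E\cap\A_1\subseteq K$. As $K$ is admissible, it is the set of credulously accepted arguments of $\A_1$.

\emph{Preferred semantics.} We show that $M=\core(B)$ is the set of skeptically accepted arguments of $\A_2$. Let $E$ be preferred. Then $E'=E\cup M$ is self-defending, and $E'\cap\A_1=E\cap\A_1\subseteq K$. For $X=S$, the set $E'$ is strongly conflict-free by the definition of $B$. For $X=W$, the set $E\cap\A_1$ defeats no member of $E$ or of $B$, so $E'\cap D(E')\subseteq\A_1$ and Lemma~\ref{lem:cf} applies. In both cases $E'$ is admissible, so $M\subseteq E$. Conversely, take a preferred extension $E\supseteq K$. Then $E\cap\A_2$ is a self-defending subset of $B$, and so is included in $M$.

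\emph{Complete semantics.} The weak case is Proposition~\ref{prop:weak}, so let $X=S$. Let $M_0$ be the least fixed point of the monotone map $H\mapsto F(H)\cap B$, computed by iteration from $\emptyset$. We show that $M_0$ is the set of skeptically accepted arguments of $\A_2$. If $E$ is complete and $H\subseteq E$, then $E$ strongly defends each member of $F(H)\cap B$, because $E\cap\A_1\subseteq K$. By induction, $M_0\subseteq E$.

It remains to check that $K\cup M_0$ is complete. It is strongly conflict-free and self-defending. The arguments of $\A_1$ that it defends form the set $F(K)\cap\A_1$. This set includes $K$, so it is self-defending, and hence equal to $K$. The arguments of $\A_2$ that it strongly defends belong to $F(M_0)\cap B=M_0$.
\end{proof}

\paragraph{Symmetric Graphs}
Here the two variants coincide, by Proposition~\ref{prop:coincide}. The next result carries over to accruals the behavior of symmetric conflicts with preferences, studied in \cite{DimopoulosMA08}.

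\begin{proposition}\label{prop:sym}
In a symmetric StrAF, an admissible set $E$ is preferred iff $E\cup D(E)=\A$. On symmetric StrAFs, $\pr$-$X$-Cred is $\NP$-complete and $\pr$-$X$-Skep is $\coNP$-complete, even with strengths in $\{\ell,h\}$.
\end{proposition}

\begin{proof}
If $E\cup D(E)=\A$, then no proper superset of $E$ is conflict-free. Otherwise, let $a$ be a strongest argument outside $E\cup D(E)$. Suppose that $a$ has a neighbor $b\in E$. As $a\notin D(E)$, we have $\s(b)<\s(a)$. So $\{a\}$ defeats $b$, and $E$ does not defend $b$, a contradiction. Hence $E\cup\{a\}$ is conflict-free. Each attacker of $a$ is either in $D(E)$, or no stronger than $a$ and thus defeated by $\{a\}$. So $E\cup\{a\}$ is admissible, and $E$ is not preferred. Verification is therefore polynomial, and the upper bounds follow.

For hardness, add to $\af_\varphi$ an argument $t'$ attacked by $t$, and then make all attacks mutual. Give $t$ and $t'$ strength $\ell$, and all other arguments strength $h$. Lemma~\ref{lem:basic}(4) applies to every argument. Each clause defeats $t$, and a set defeats a clause iff it contains one of its literals. So if $t$ is in an admissible set, then $\varphi$ is satisfiable. Conversely, for a model $\alpha$, the set $\alpha\cup\{t\}$ is conflict-free and defeats all other arguments, so it is admissible. Finally, by the first part, a preferred extension omits $t'$ iff it contains $t$.
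\end{proof}

The following proposition collects these results.

\begin{proposition}\label{prop:classes}
For every operator satisfying (O1)--(O3), the complexity of reasoning on the five graph classes is given by Table~\ref{tab:classes}. The table is unchanged if strengths are restricted to $\{\ell,h\}$.
\end{proposition}

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|cc|cc|cc|c}
 & \multicolumn{2}{c|}{Acyclic, or} & \multicolumn{2}{c|}{Bipartite} & \multicolumn{2}{c|}{No odd cycle} & Symmetric\\
 & \multicolumn{2}{c|}{no even cycle} & & & & &\\
 & $W$ & $S$ & $W$ & $S$ & $W$ & $S$ & $W$, $S$\\ \hline
Cred for $\ad,\co,\pr$ & $\PT$ & $\NP$-c & $\PT$ & $\PT$ & $\NP$-c & $\NP$-c & $\NP$-c\\
Skep for $\co,\gr$ & $\PT$ & $\coNP$-c & $\PT$ & $\PT$ & $\PT$ & $\coNP$-c & $\PT$\\
Ver for $\gr$ & $\PT$ & $\PT$ & $\PT$ & $\coNP$-c & $\PT$ & $\coNP$-c & $\PT$\\
Cred for $\gr$ & $\PT$ & $\NP$-c & $\PT$ & $\Sigma_2^P$-c & $\PT$ & $\Sigma_2^P$-c & $\PT$\\
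Ver for $\pr$ & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\PT$\\
Skep for $\pr$ & $\PT$ & $\coNP$-c & $\PT$ & $\PT$ & $\coNP$-c & $\coNP$-c & $\coNP$-c
\end{tabular}
\caption{Complexity on restricted graphs, where $\PT$ denotes membership in $\PT$. The problems not listed are polynomial or trivial on all StrAFs.\label{tab:classes}}
\end{table}

\begin{proof}
Without even cycles, Propositions~\ref{prop:weak} and~\ref{prop:even} give a unique weak complete extension, computable in polynomial time. Proposition~\ref{prop:even} also makes strong verification polynomial, which gives the upper bounds for $S$, and it gives the lower bounds on acyclic graphs.

The bipartite columns follow from Propositions~\ref{prop:weak}, \ref{prop:gr}, \ref{prop:odd} and~\ref{prop:bip}. The odd-cycle-free columns follow from Propositions~\ref{prop:general} and~\ref{prop:odd}, together with the lower bounds for acyclic and for bipartite graphs. The last column follows from Propositions~\ref{prop:weak}, \ref{prop:coincide} and~\ref{prop:sym}.
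\end{proof}

\subsection{Bounded Treewidth}
The treewidth of a StrAF is that of its underlying simple undirected graph. Bounding it makes reasoning with AFs tractable \cite{Dunne07}. That proof extends to a fixed finite set of strengths.

\begin{proposition}\label{prop:mso}
Fix an operator satisfying (O1)--(O3), a finite set of strengths and a bound on the treewidth. Then all the problems of Table~\ref{tab:general} are in $\PT$.
\end{proposition}

\begin{proof}
With $k$ strengths, describe an accrual by the vector in $\mathbb{N}^k$ that counts its members of each strength. By (O2), the vectors that defeat a target of a given strength form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements. So ``$a\in D(E)$'' is expressed by a fixed first-order formula over the attack graph, with unary predicates for $E$ and for the strengths. All our problems are then definable in monadic second-order logic. By Courcelle's theorem \cite{Courcelle90}, such problems are polynomial on structures of bounded treewidth.
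\end{proof}

With unrestricted strengths and the sum, bounded treewidth gives no such gain.

\begin{proposition}\label{prop:tw}
Let $\oplus=\sum$, with strengths written in binary. Every problem that Table~\ref{tab:general} lists as complete for $\NP$, $\coNP$, $\Sigma_2^P$ or $\Pi_2^P$ remains so on StrAFs of treewidth at most $19$. More precisely, for $X\in\{S,W\}$, hardness holds at treewidth at most
\begin{enumerate}
\item $2$ for $\ad$-$X$-Cred, $\co$-$X$-Cred, $\pr$-$X$-Cred, $\co$-$S$-Skep and $\gr$-$S$-Skep;
\item $4$ for $\pr$-$X$-Ver and $\pr$-$X$-Skep;
\item $19$ for $\gr$-$S$-Ver and $\gr$-$S$-Cred.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider disjoint sets of variables $Y$ and $Z$, integer weights $\omega_v$ and a target $T$, written in binary. Call an assignment a \emph{model} if the weights of its true variables sum to $T$. Deciding whether a model exists is the $\NP$-complete Subset Sum problem. Deciding whether some assignment of $Y$ extends to no model is the Generalized Subset Sum problem, which is $\Sigma_2^P$-complete \cite{BermanKLPR02,SchaeferU02}.

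By complementing or deleting variables, we may assume that all weights are positive. Let $\Omega$ be their sum. We may assume $0\leq T\leq\Omega$, since otherwise there is no model. Add to $Z$ two variables of weight $\Omega+2$, and add $\Omega+2$ to $T$. A model must make exactly one of the new variables true, so the answers are unchanged. From now on $T$ and $\Omega$ refer to the new instance. Its largest weight $h$ satisfies
\[
2\leq h\leq\min(T,\Omega-T).
\]
A consistent set of literals is a model iff its positive literals weigh at least $T$ and its negative literals weigh at least $\Omega-T$, where both literals of $v$ weigh $\omega_v$.

\emph{Item 2.} We adapt the reduction of Dunne and Bench-Capon \cite{DunneB02}. For each variable $v$, the arguments $v$ and $\bar v$ have strength $\omega_v$ and attack each other. There are four more arguments $p,q,t,b$, of strengths $T$, $\Omega-T$, $h$ and $h$. The positive literals attack $p$, and the negative literals attack $q$. Both $p$ and $q$ attack $t$, $t$ attacks $b$, and $b$ attacks all literals over $Z$. Finally, each of $p,q,b$ attacks itself. Deleting $p,q,b$ leaves components with at most two vertices, so the treewidth is at most $4$.

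In both variants, the conflict-free sets are the consistent sets of literals, with or without $t$. Let $E$ be such a set. It defends its literals over $Y$. It defends one of its literals over $Z$ iff it defeats $b$, that is, iff $t\in E$. Since each of $p$ and $q$ defeats $t$ alone, $E$ defends $t$ iff it defeats both, that is, iff its literals form a model. So the admissible sets are the consistent sets of literals over $Y$, and the sets $\alpha\cup\{t\}$ for models $\alpha$.

Hence $t$ belongs to all preferred extensions iff every assignment of $Y$ extends to a model, which gives $\Pi_2^P$-hardness. For $Y=\emptyset$, the empty set is preferred iff there is no model, which gives $\coNP$-hardness.

\emph{Item 1.} In this framework, $t$ is credulously accepted iff a model exists, however the variables are split between $Y$ and $Z$. Put them all in $Y$. The graph then consists of internally disjoint paths between $p$ and $q$, and a leaf $b$ attached to $t$. Its treewidth is at most $2$. This gives the $\NP$-hardness results. Applying Lemma~\ref{lem:pendant} to $t$, with $\s(u)=1$, adds one more leaf. Then $u$ belongs to all strong complete extensions iff there is no model.

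\emph{Item 3.} Take the framework $\straf$ from the proof of Proposition~\ref{prop:gr}, with the present value of $h$, and modify it as follows.
\begin{itemize}
\item For each variable $v$ and each $\lambda\in\{v,\bar v\}$, add a node $\lambda'$ of strength $\omega_v$ with rule $f_{\lambda'}=\lambda$. Its gate has strength $h$.
\item Replace the gates attacking $m$ by two gates $p$ and $q$, of strengths $T$ and $\Omega-T$. All nodes $v'$ attack $p$, and all nodes $\bar v'$ attack $q$.
\item Let every gate attack itself.
\end{itemize}
Each gate is at least as strong as the node it attacks. So a set $E$ of nodes still defends a node $a$ iff it satisfies $f_a$, where $f_m$ is now the monotone condition
\[
\sum_{v'\in E}\omega_v\geq T\qquad\text{and}\qquad\sum_{\bar v'\in E}\omega_v\geq\Omega-T.
\]
The strongly conflict-free sets are exactly the sets of nodes. So the strong complete extensions are exactly the solutions, and $(\ast)$ holds. Every argument has an attacker at least as strong as itself, so $F(\emptyset)=\emptyset$. No attack on $t$ is critical, so Lemma~\ref{lem:pendant} applies with $\s(u)=1$.

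In the definition of $\hat\alpha$, consider the nodes $\lambda'$ before $m$. For an assignment $\alpha$, we again have $m\in\hat\alpha$ iff $\alpha$ is a model. This fact and monotonicity are all that the analysis of the solutions used about $f_m$. Both lower bounds of Proposition~\ref{prop:gr} therefore carry over.

To bound the treewidth, delete eight arguments: $u,t,m,w,p,q$, the gate of $w$, and the gate for the clause $m\vee w$. Each remaining component belongs to one variable $v$. It has at most five nodes ($v,\bar v,v',\bar v',d_v$), their six gates, and the gate for the clause $v\vee\bar v$ of $f_t$. So the treewidth is at most $8+12-1=19$.
\end{proof}

\section{Conclusion}
We have completed the complexity table of \cite{BacqueyMMR22} and extended it to grounded semantics, for all operators satisfying (O1)--(O3). The weak variant keeps a least complete extension and the complexity of Dung's frameworks. The strong variant can lose both through a single critical attack. We have also determined the table on five graph classes. For the strong complete and preferred semantics, bipartiteness gives polynomial algorithms, while acceptability remains hard on acyclic graphs. Bounded treewidth gives polynomial algorithms for a fixed finite set of strengths, but it lowers none of the intractable entries for the sum of binary strengths.

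Two questions remain for future work. One is the parameterized complexity, with respect to treewidth, of reasoning with strengths written in unary. The other is practical. By Proposition~\ref{prop:gr}, credulous strong grounded reasoning has no polynomial-time translation into pseudo-Boolean satisfiability unless the polynomial hierarchy collapses, so it calls for procedures with repeated solver calls, like the one used for preferred semantics in \cite{BacqueyMMR22}.

\end{document}
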